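# Soft Attention Can Simulate Hard Attention with Zero Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax gives positive weight to every visible position, so simulations of hard attention by soft attention normally leave an error or round it away. We show that the error can instead be cancelled. First, a fixed stack of softmax attention layers, without feed-forward networks, looks up arbitrary real vectors exactly at every input length. Second, given padding, every unique-hard or average-hard attention transformer is simulated exactly by a softmax transformer whose parameters do not depend on the length. The temperature does not depend on the depth, so the simulation stays exact under unlimited looping. Third, for unique-hard attention on real inputs of length $n$, padding to $\Theta(n\log n)$ positions is both sufficient and necessary.

## 1 Introduction

Many constructions of transformers (Vaswani et al., 2017) use attention to move data: a position chooses another position and copies a vector from it. This is easy with *unique-hard* attention (Hahn, 2020), which selects one position of maximum score, or *average-hard* attention (Pérez et al., 2019), which averages over all such positions. Standard *soft* attention also mixes in a little of every other visible vector. We call this unwanted contribution the *leak*.

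Yang et al. (2024) studied simulations of hard attention by soft attention that are *parameter-uniform*, meaning that one set of weights serves all input lengths $n$. Their results are of two kinds. For temporal logics, the copied values are Boolean, and a feed-forward network (FFN) rounds the leak away. For general average-hard attention, the values do not come from a fixed finite set, and the simulation is only approximate.

This leaves a basic question: *Can soft attention simulate hard attention exactly, when the values are arbitrary real numbers?* We know of no earlier answer even for copying a number from the previous position. Existing treatments of the leak each give something up:

1. **Lowering the temperature** makes the error small but not zero (Edelman et al., 2022). If maximal scores lead the others by a gap $\gamma$ and inputs are bounded by $x_{\max}$, Yang et al. obtain inverse-polynomial error with inverse temperature $O(\gamma^{-1}\log(nx_{\max}/\gamma))$. The hidden constant depends on the depth.
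2. **Rounding with an FFN** requires discrete values, such as Booleans or $O(\log n)$-bit numbers (Sanford et al., 2024).
3. **Finite-precision arithmetic** can discard the leak (Li et al., 2024; Brösamle and Eckstein, 2026). In this way Svete et al. (2026) simulate average-hard attention exactly at logarithmic precision. Zhou and Lu (2026) obtain exact selection in looped transformers, and note that their result does not extend to softmax over the reals.
4. **Building a network for one problem size** allows exact interpolation of a finite data set (Alcalde et al., 2025) or exact realization of shallow networks at a given length (*Approximation Theory for Transformers*, 2026). These constructions are not parameter-uniform.

We show that the answer is yes, with fixed parameters, positive temperature and real arithmetic. The construction plays two weaknesses of softmax against each other. A sharp head copies almost perfectly but has an exponentially faint leak. Two rounds of heads with linear scores can compute a convolution perfectly, but our construction of them works only if the convolution is exponentially faint. We arrange for the correction to the leak to be such a convolution. The result is a fixed stack of 13 attention layers that performs lookup with zero error (§3).

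Table 1 summarizes the consequences. Lookups, and heads whose queries and keys come from a fixed finite set, need no padding (§4). General unique-hard attention needs a logarithmic overhead, which we prove optimal (§5). General average-hard attention is simulated with quadratic padding, at an inverse temperature within the bound that Yang et al. use for approximation (§6).

| | Simulated attention | Positions | Parameters | $1/\tau$ | PE size |
|---|---|---|---|---|---|
| §4 | lookup, finitary | $n$ | fixed | $n^3$ | $O(1)$ |
| §4 | lookup, finitary | $n$ | fixed | $1$ | $O(n^3)$ |
| §5 | unique-hard | $\Theta(n\log n)$ | fixed | $O(\gamma^{-1}n\log n)$ | $\mathrm{poly}(n,S)$ |
| §5 | unique-hard | $n$ | $\Theta(\log n)$ ReLU units | $O(n^3+\gamma^{-1}n\log n)$ | $O(1)$ |
| §6 | average-hard | $2n^2$ | fixed | $O(\gamma^{-1}\log n)$ | $\mathrm{poly}(n,S)$ |

*Table 1: Exact simulations. Here $\tau$ is the temperature, PE stands for position embedding, and $\gamma$ and $S$ are the gap and score bound of the simulated transformer. Entries with $\Theta$ have matching lower bounds on real inputs.*

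## 2 Preliminaries

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$, and let $\mathbb I[\cdot]$ be the indicator of a condition. The norm $\|\cdot\|$ is the largest absolute entry of a vector, or the largest absolute row sum of a matrix. We assume $n\ge2$ throughout.

### 2.2 Transformers

We use the model of Yang et al. (2024), with real arithmetic, one head per layer and no layer normalization. A layer maps $\mathbf h_1,\dots,\mathbf h_n\in\mathbb R^d$ linearly to queries $\mathbf q_i$, keys $\mathbf k_j$ and values $\mathbf v_j$. It turns the scores $s_{ij}=\mathbf q_i\cdot\mathbf k_j$ into weights $\alpha_{ij}$ and adds $\mathbf y_i=\sum_j\alpha_{ij}\mathbf v_j$ to $\mathbf h_i$. It then adds the output of a position-wise FFN with one hidden layer of ReLU units. The FFN may be empty.

Weights vanish outside the positions *visible* from $i$: all positions (no mask), those with $j\le i$ (future mask), or those with $j\ge i$ (past mask). On the visible positions:

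- *Soft* attention at temperature $\tau=\tau(n)$ has $\alpha_{ij}\propto e^{s_{ij}/\tau}$. We call $s_{ij}/\tau$ the *logit*.
- *Unique-hard* attention selects the leftmost, or the rightmost, position of maximum score.
- *Average-hard* attention weights all positions of maximum score equally.
- *Uniform* attention weights all positions equally. It is soft or average-hard attention with zero scores.

A $\tau$-SMAT uses soft attention in every layer, with one common temperature. An AHAT uses average-hard attention in every layer.

The input is a sequence $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$. For a string, $\mathbf x_i$ is the sum of a word embedding and a position embedding.

Fix a hard-attention transformer $T$ and functions $0<\gamma(n)\le1\le S(n)$. An input is *$(\gamma,S)$-admissible* if the following hold in every layer and at every position $i$:

- each visible score either is maximal or is at least $\gamma(n)$ below the maximum;
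- $|\mathbf q_i\cdot\mathbf k_j|\le S(n)$ for all $j\in[n]$.

There are finitely many strings of each length, so all strings are admissible for suitable $\gamma$ and $S$ (cf. Yang et al., 2024, §5).

### 2.3 Exact Simulation

A simulator may use extra coordinates and blank *padding* positions (Pfau et al., 2024).

**Definition 1.** Let $\hat T$ be a $\tau$-SMAT running on $N=N(n)\ge n$ positions. Its initial vector at position $p$ is $(\mathbf x_p,\mathrm{PE}_n(p))$, where $\mathbf x_p=\mathbf 0$ for $p>n$ and $\mathrm{PE}_n$ does not depend on the input. We say that $\hat T$ *exactly simulates* $T$ on a set of inputs if, on each of them, its first $d$ output coordinates at positions $1,\dots,n$ equal the output of $T$. It is *parameter-uniform* if only $N$, $\tau$ and $\mathrm{PE}_n$ depend on $n$.

### 2.4 Conventions

A *register* is a coordinate of the activation vectors, or a fixed linear combination of coordinates. Intermediate results go into fresh coordinates that start at zero. A quantity is *static* if it does not depend on the input, so static functions of one position can be stored in the PE.

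An *address register* for integers $a_p\in[N]$ holds $a_p/D$, where $D$ depends only on $n$ and $1\le D\le2N$.

We usually specify a layer by its logits from position $p$ to position $j$. The layer has *scale $M$* if these are a sum of a constant number of products $f(p)g(j)$, each of one of two kinds:

- one factor is a register, and the other is static and bounded by $M$;
- both factors are static, and $\max|f|\cdot\max|g|\le M$.

In the second case we normalize one factor to be bounded by $1$. In both cases, storing $\tau$ times the remaining static factor in the PE produces exactly the required logits. So a layer of scale $M$ can be implemented with fixed weights at any temperature, using PE entries of size $O(1+\tau M)$.

Finally, following Yang et al. (2024, §3.4), let
$$\operatorname{rnd}(x)=2\operatorname{ReLU}(x-\tfrac14)-2\operatorname{ReLU}(x-\tfrac34).$$
This equals $0$ for $x\le\frac14$ and $1$ for $x\ge\frac34$.

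## 3 Basic Constructions

In this section, all attention is unmasked and all FFNs are empty.

### 3.1 Static Tables

If a table is known in advance, we can store a distorted copy that the leak turns back into the original. This is Gaussian interpolation (Buhmann, 2003), applied to the parabolic scores used for lookup by Barceló et al. (2024) and Yang et al. (2024).

**Lemma 2.** *Let $f\colon[N]\to\mathbb R^k$ be static. Given an address register for $a_p\in[N]$, one layer of scale $O(N^2)$ computes $f(a_p)$ exactly at every position $p$. Its values are static and have norm at most $2\max_a\|f(a)\|$.*

*Proof.* Use logits $6a_pj-3j^2$. A position with address $a$ has weights $G_{aj}\propto e^{-3(a-j)^2}$. Each row of the stochastic matrix $G$ has off-diagonal mass at most $2\sum_{t\ge1}e^{-3t}<\frac14$. Hence $\|I-G\|\le\frac12$, so $G$ is invertible and $\|G^{-1}\|\le2$. Give position $j$ the value $(G^{-1}f)_j$. The output is $(GG^{-1}f)_{a_p}=f(a_p)$. ∎

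When the table depends on the input, the transformer must apply the inverse matrix itself. The next lemma lets it do so.

### 3.2 Faint Convolutions

We compute a convolution by evaluation and interpolation, a classical method (Toom, 1963). Evaluating a polynomial at a positive point is, up to normalization, attention with linear logits. To control the normalization, we use position $1$ as an attention sink (Xiao et al., 2024).

**Lemma 3.** *Let $E=(\varepsilon_{p-j})_{p,j\in[N]}$ be a static Toeplitz matrix whose rows sum to zero, with $|\varepsilon_t|\le e^{-12N}$ for all $t$. Nine layers of scale $O(N)$ compute $(Ev)_p$ exactly at every position $p$, for every $v\in\mathbb R^N$ held in a register.*

*Proof.* Let $R=3(N-1)$, and let $\xi_r=1+r/R$ for $r\in[R]$. Lemma 10 (Appendix A) gives coefficients $\lambda_r$ with
$$\varepsilon_t=\sum_{r=1}^R\lambda_r\xi_r^{\,t}\quad(|t|<N),\qquad|\lambda_r|\le 8^{-N}/N .$$
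Define
$$Z_r=\sum_{j=1}^N\xi_r^{-j},\qquad u_r=\frac1{Z_r}\sum_{j=1}^N\xi_r^{-j}v_j,\qquad\mu_r=\lambda_rZ_r .$$
Since $Z_r\le N$, we have $|\mu_r|\le\eta:=8^{-N}$. Moreover,
$$(Ev)_p=\sum_r\mu_r\xi_r^{\,p}u_r,\qquad\sum_r\mu_r\xi_r^{\,p}=0.\tag{1}$$
The second identity is the first applied to the all-ones vector, using the zero row sums of $E$.

**Step 1: Evaluate.** For $g\in\{0,1,2\}$ and $2\le j\le N$, let $r(g,j)=g(N-1)+j-1$. This lists every element of $[R]$ once. For each $g$, use a layer with values $v$ in which position $j\ge2$ has logit $-j'\ln\xi_{r(g,j)}$ toward position $j'$, while position $1$ has zero logits. Position $j\ge2$ obtains $u_{r(g,j)}$. Position $1$ obtains the mean $\bar v$ of $v$, whatever $g$ is.

**Step 2: Recombine.** For each $g$ and each sign, set
$$\alpha^{g,\pm}_{pj}=\bigl(\eta\pm\tfrac12\mu_{r(g,j)}\bigr)\,\xi_{r(g,j)}^{\,p}\quad(j\ge2),\qquad\alpha^{g,\pm}_{p1}=1-\sum_{j\ge2}\alpha^{g,\pm}_{pj}.$$
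For $j\ge2$ these numbers lie between $\eta/2$ and $\frac32\,4^{-N}$, so $\alpha^{g,\pm}_{p1}\ge\frac12$. Their logarithms are
$$\mathbb I[j\ge2]\ln\bigl(\eta\pm\tfrac12\mu_{r(g,j)}\bigr)+p\,\mathbb I[j\ge2]\ln\xi_{r(g,j)}+\mathbb I[j=1]\ln\alpha^{g,\pm}_{p1}.$$
This is a sum of three static products, of scale $O(N)$. A layer with these logits has softmax denominator $1$, so its weights are exactly $\alpha^{g,\pm}_{pj}$. Applied to the output of Step 1 for $g$, it returns
$$\bar v+\sum_{j\ge2}\alpha^{g,\pm}_{pj}\,(u_{r(g,j)}-\bar v).$$

Add the three outputs with sign $+$ and subtract the three with sign $-$. The result is $\sum_r\mu_r\xi_r^{\,p}(u_r-\bar v)$, which equals $(Ev)_p$ by (1). ∎

The logits do not involve $v$, so the same nine layers handle vector values coordinate by coordinate.

### 3.3 Exact Lookup

In the following operation, each position writes a weighted value to one address and reads from another.

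**Theorem 4.** *For every $d$, there is a fixed stack of 13 layers of scale $O(N^3)$, whose static values are bounded by $2$, with the following property. Let $m=m(n)\ge2$ divide $N$. Suppose we are given address registers for $a_p,b_p\in[m]$, registers holding $\mathbf v_p\in\mathbb R^d$, and a register holding $\ln w_p$, where $w_p>0$ and*
$$\sum_{j:\,b_j=c}w_j=1\qquad\text{for every }c\in[m].\tag{2}$$
*Then the output at each position $p$ is exactly $\sum_{j:\,b_j=a_p}w_j\mathbf v_j$.*

The case $m=N$, $b_j=j$, $w_j=1$ outputs $\mathbf v_{a_p}$. We call it an *exact lookup*. No bound on the values is needed.

*Proof.* Let $\mathbf z_c=\sum_{j:\,b_j=c}w_j\mathbf v_j$. Indices of length-$m$ sequences and $m\times m$ matrices are taken modulo $m$. Let $\omega(c)=(\cos\frac{2\pi c}m,\sin\frac{2\pi c}m)$. Two applications of Lemma 2 compute $\omega(a_p)$ and $\omega(b_p)$ exactly.

Let $\kappa=2m^2N$ and $K_{cc'}=\exp(\kappa\,\omega(c)\cdot\omega(c'))$. The matrix $K$ is circulant, so all its rows have the same sum $Z$. Put $A=K/Z$. For $c\ne c'$,
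$$1-\omega(c)\cdot\omega(c')\ge2\sin^2(\pi/m)\ge8/m^2,$$
and therefore $A_{cc'}\le e^{-16N}$. Thus $\|I-A\|\le\delta:=2Ne^{-16N}<\frac15$. By the Neumann series, $A$ is invertible and
$$\|A^{-2}-I\|\le(1-\delta)^{-2}-1\le3\delta\le e^{-12N}.\tag{3}$$

**Step 1: Write.** Use logits $\kappa\,\omega(p)\cdot\omega(b_j)+\ln w_j$ and values $\mathbf v_j$. By (2), the softmax denominator is $\sum_cK_{pc}=Z$ on every input. So position $p$ obtains $\mathbf g_p=(A\mathbf z)_p$.

**Step 2: Correct.** The matrix $F=A^{-2}-I$ is circulant. Its rows sum to zero because $A$ is stochastic. Define the $N\times N$ matrix $E_{pj}=\frac mNF_{pj}$. It is Toeplitz, its rows sum to zero, and by (3) its entries are at most $e^{-12N}$ in absolute value. So Lemma 3 computes $E\mathbf g$ exactly.

Each residue modulo $m$ occurs $N/m$ times in $[N]$, so $(E\mathbf g)_p=(FA\mathbf z)_p$. Hence
$$\mathbf u_p:=\mathbf g_p+(E\mathbf g)_p=(A^{-1}\mathbf z)_p .$$

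**Step 3: Read.** Use logits $\kappa\,\omega(a_p)\cdot\omega(j)$ and values $\mathbf u_j$. The positions with residue $c$ receive total weight $A_{a_pc}$. The output is therefore $(AA^{-1}\mathbf z)_{a_p}=\mathbf z_{a_p}$.

The number of layers is $2+1+9+1=13$. ∎

The cancellation does not rely on large intermediate values. Every activation derived from the $\mathbf v_j$ is bounded by an absolute constant times $\max_j\|\mathbf v_j\|$.

## 4 Simulation Without Padding

Yang et al. (2024, §4) treat three attention patterns: previous and next position, nearest marked position, and lookup at a count. The following definition covers all three, now with real values.

**Definition 5.** Fix a set of inputs for $T$. A hard-attention layer is:

- a *lookup layer* if each position $i$ attends to a single position $a_i$, where $a_i$ is static, or is held in an address register, or is the number of $j\le i$ (or $j\ge i$) at which some Boolean register is $1$;
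- *finitary* if its queries and keys lie in a finite set and its values have norm at most $V$, where neither the set nor $V$ depends on $n$.

**Theorem 6.** *If every layer of $T$ is a lookup, finitary or uniform layer, then $T$ is exactly simulated by a parameter-uniform $\tau$-SMAT with $N=n$ and either:*

*(a) $\tau=1/n^3$ and PEs of size $O(1)$;*

*(b) $\tau=1$ and PEs of size $O(n^3)$.*

*Proof.* It suffices to compute each attention output $\mathbf y_i$ exactly, since we can then add it to $\mathbf h_i$ and apply the FFN of $T$ unchanged. We use only layers of scale $O(n^3)$ with bounded static values, which gives both (a) and (b). Uniform layers need no change.

**Counting.** Let $\phi$ be a Boolean register, and let $c_i=\sum_{j\le i}\phi_j$. Use a future-masked layer with logits $\mathbb I[j=1]\ln(n-i+1)$ and values $\operatorname{ReLU}(\phi_j-\mathbb I[j=1])$. Its softmax denominator is $n$, so it outputs $(c_i-\phi_1)/n$. Fetch $\phi_1$ by an exact lookup and add $\min(\phi_1,1/n)$. This gives $c_i/n$ exactly. Counting to the right is symmetric.

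**Lookup layers.** In all three cases an address register for $a_i$ is now available, so Theorem 4 applies.

**Finitary layers.** Suppose first that the layer is future-masked. There are finitely many pairs of a possible query $\mathbf q$ and a possible score $s$. For each pair, an FFN computes the marks $\phi_j=\mathbb I[\mathbf q\cdot\mathbf k_j=s]$, and we compute $c_j/n$ as above.

We move the marked values to the front by the usual prefix-sum method (Blelloch, 1990). Define $b_j$ by
$$\frac{b_j}n=\frac{c_j}n+\operatorname{ReLU}\Bigl(\frac{n+1-j}n-\phi_j\Bigr).$$
The $t$-th marked position has $b_j=t$, and the $t$-th unmarked position has $b_j=n+1-t$. So $b$ is a permutation. Theorem 4, with $m=n$, $a_p=p$ and $w_j=1$, gives a sequence $\mathbf v'$ that begins with the marked values in their original order.

If $c_i\ge1$, the marked values visible from $i$ are $\mathbf v'_1,\dots,\mathbf v'_{c_i}$. The leftmost is $\mathbf v'_1$ and the rightmost is $\mathbf v'_{c_i}$. Their mean is the output at position $c_i$ of future-masked uniform attention on $\mathbf v'$. An exact lookup at address $1$ or $\max(c_i,1)$ brings the required one of these to position $i$. Call it the *candidate* for $(\mathbf q,s)$. It has norm at most $V$, even if $c_i=0$.

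Lemma 2, at address $1+\min(c_i,1)$, gives $\mathbb I[c_i\ge1]$. The correct candidate is the one with $\mathbf q=\mathbf q_i$ and with $s$ largest subject to $c_i\ge1$. FFNs compute, for each pair, a Boolean $g$ saying whether it is correct. They multiply each coordinate $y$ of its candidate by $g$, using
$$gy=\operatorname{ReLU}(y-V(1-g))-\operatorname{ReLU}(-y-V(1-g)).$$
The sum over all pairs is $\mathbf y_i$.

Past masking is symmetric. With no mask, position $i$ reads and selects candidates using $c_n$ in place of $c_i$, having fetched $c_n/n$ by an exact lookup. ∎

## 5 Unique-Hard Attention

In general, the attended position is determined by real scores, and its address is not available exactly. We now determine the cost of finding it. From here on, $(r,i)$ denotes position $(r-1)n+i$, in *row* $r$ and *column* $i$. The input occupies row $1$.

### 5.1 Upper Bound

**Theorem 7.** *Let every layer of $T$ be unique-hard or uniform, and let $B=\lceil\log_2(n+1)\rceil$. On all $(\gamma,S)$-admissible inputs, $T$ is exactly simulated by a $\tau$-SMAT with $O(1)$ layers per layer of $T$ and either:*

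*(a) $N=nB$, parameters independent of $n$, $1/\tau=(2n/\gamma)\ln(4N)$, and PEs of size $O(N^3+SB^2)$;*

*(b) $N=n$, at most $2B$ extra ReLU units and $O(B)$ extra coordinates per layer of $T$, $1/\tau=\max\{n^3,(2n/\gamma)\ln(4n)\}$, and PEs of size $O(1)$.*

*Proof.* Consider a unique-hard layer in which position $i$ selects $\pi(i)$. As in Yang et al. (2024, §3.3), we break ties using
$$s'_{ij}=\mathbf q_i\cdot\mathbf k_j\pm\frac{\gamma j}{2n},$$
with $+$ for rightmost and $-$ for leftmost attention. Then $\pi(i)$ leads every other visible position by at least $\gamma/(2n)$. We retrieve the bits of $\pi(i)$ approximately and round them. Only afterwards do we fetch the real value. Let $\operatorname{bit}_r(j)$ be the coefficient of $2^{r-1}$ in the binary expansion of $j$, and let $D=2^B-1\le2n$.

**Condition (b).** Attend with the mask of $T$, scores $s'_{ij}$, and static values $(\operatorname{bit}_1(j),\dots,\operatorname{bit}_B(j))$. The total weight away from $\pi(i)$ is at most $ne^{-\gamma/(2n\tau)}\le\frac14$. Applying $\operatorname{rnd}$ to each coordinate takes $2B$ units and gives the bits of $\pi(i)$ exactly. A linear combination of them is $\pi(i)/D$. An exact lookup, which uses no ReLU units, then returns $\mathbf v_{\pi(i)}$.

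**Condition (a).** Row $r$ is responsible for bit $r$. Exact lookups with static addresses copy $\mathbf q_i$ and $\mathbf k_i$ to every position of column $i$. Position $(r,i)$ then attends to $(r',j)$ with score
$$s'_{ij}-(2S+2)(r-r')^2$$
and value $\operatorname{bit}_{r'}(j)$, using the same type of mask as $T$. The added terms are sums of static products, supplied by the PE.

Within row $r$, the visible columns are exactly those visible from $i$ in $T$. Other rows score at most $-S-\frac32$, whereas $(r,\pi(i))$ scores at least $-S-\frac12$. So the weight away from $(r,\pi(i))$ is at most $Ne^{-\gamma/(2n\tau)}=\frac14$, and $\operatorname{rnd}$ gives $\operatorname{bit}_r(\pi(i))$.

Apply Theorem 4 to these bits with $m=n$, $a_{(r,i)}=b_{(r,i)}=i$ and $w_{(r,i)}=2^{r-1}/D$. Every position in column $i$ obtains $\pi(i)/D$. An exact lookup returns $\mathbf v_{\pi(i)}$ from row $1$.

**Uniform layers.** Under (b), these need no change. Under (a), copy $\mathbf v_i$ to all of column $i$ and apply uniform attention with the same type of mask. The required outputs appear in the last row for a past mask, and in the first row otherwise. An exact lookup moves them to row $1$. ∎

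### 5.2 Lower Bound

The logarithmic overhead cannot be avoided. Let $T_0$ be the one-layer unmasked transformer whose input at position $i$ contains two real numbers $z_i,v_i$, along with $1$, $i$ and $i^2$. It uses scores $2z_ij-j^2$ and values $v_j$, and writes the result to a fresh coordinate.

For $\pi\colon[n]\to[n]$, define the open box
$$X_\pi=\{(z,v)\in\mathbb R^{2n}:\ |z_i-\pi(i)|<\tfrac14\text{ and }|v_i|<1\text{ for all }i\}.$$
On $X_\pi$, the score from position $i$ has its only maximum at $\pi(i)$, with gap at least $\frac12$, and all scores are $O(n^2)$. So under any kind of hard attention, $T_0$ outputs $v_{\pi(i)}$.

**Theorem 8.** *Suppose a $\tau$-SMAT on $N$ positions, with $U$ ReLU units in all its FFNs together, exactly simulates $T_0$ on $\bigcup_\pi X_\pi$. Then*
$$NU\ge n\log_2n .$$
*This holds for any depth, width, masks, weights, PEs and positive temperature, all of which may depend on $n$.*

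*Proof.* We count activation patterns, as is done for linear regions of ReLU networks (Montúfar et al., 2014), with analytic functions in place of linear ones.

For $\sigma\in\{0,1\}^{[N]\times[U]}$, replace unit $u$ at position $p$ by the identity if $\sigma_{pu}=1$, and by zero otherwise. Let $F_\sigma\colon\mathbb R^{2n}\to\mathbb R^n$ be the resulting map from $(z,v)$ to the output register. It is built from affine maps, products, exponentials, and division by positive sums. Hence it is real-analytic on all of $\mathbb R^{2n}$. At any input, the simulator agrees with $F_\sigma$ for the pattern $\sigma$ of units active at that input.

Let $G_\pi(z,v)=(v_{\pi(1)},\dots,v_{\pi(n)})$. By exactness, the finitely many closed sets $\{F_\sigma=G_\pi\}$ cover $X_\pi$. A finite union of closed sets with empty interior has empty interior, so one of these sets has an interior point. For that $\sigma$, the identity theorem gives $F_\sigma=G_\pi$ on all of $\mathbb R^{2n}$.

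The $n^n$ maps $G_\pi$ are distinct, so they require distinct patterns. Thus $2^{NU}\ge n^n$. ∎

With fixed parameters, $U$ is constant and $N\in\Omega(n\log n)$, matching Theorem 7(a). Without padding, $U\ge\log_2n$, so Theorem 7(b) is optimal up to a factor of $2+o(1)$.

## 6 Average-Hard Attention

Average-hard attention may select a large set of positions, which no single address describes. We therefore give each query–key pair its own padding position, as in other padded constructions (Merrill and Sabharwal, 2025). Whether a pair attains the maximum is a Boolean and can be rounded. Theorem 4 then averages the real values.

**Theorem 9.** *Every AHAT $T$ is exactly simulated, on all $(\gamma,S)$-admissible inputs, by a parameter-uniform $\tau$-SMAT with $O(1)$ layers per layer of $T$, $N=2n^2$ positions, PEs of size $O(n^6+n^2S)$, and*
$$\frac1\tau=\frac2\gamma\ln(8n^2).$$

*Proof.* Fix a layer of $T$. Let $M_i$ be the maximum score visible from $i$, let $J_i$ be the set of visible positions attaining it, and let $h_i=|J_i|\in[n]$. We use $2n$ rows. For $j\in[n]$, we call $(n+j,i)$ the *twin* of $(j,i)$.

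**Step 1: Distribute.** Exact lookups with static addresses place $\mathbf q_i$, $\mathbf k_j$ and $\mathbf v_j$ at $(j,i)$ and at its twin.

**Step 2: Mark.** Let $P=2S+1$. Position $(r,i)$ attends without a mask, using the following scores and values, where $j,i'\in[n]$.

| Target | Score | Value |
|---|---|---|
| $(j,i')$ | $\mathbf q_i\cdot\mathbf k_j-P(i-i')^2-P\,\mathbb I[j\text{ is not visible from }i']$ | $0$ |
| $(n+j,i')$ | $\mathbf q_i\cdot\mathbf k_j-P(i-i')^2-P(r-j)^2+\gamma/2$ | $1$ |

Visibility here refers to the mask of $T$. Apart from $\mathbf q_i\cdot\mathbf k_j$, the score is a sum of a constant number of static products of size $O(n^2S)$, which the PE supplies.

Suppose $r\le n$ and $r$ is visible from $i$. Any target with a nonzero penalty term scores at most
$$S+\gamma/2-P\le M_i-\gamma/2.$$
The unpenalized targets are the positions $(j,i)$ with $j$ visible from $i$, whose best score is $M_i$, and the twin of $(r,i)$, whose score is $s_{ir}+\gamma/2$. There are two cases.

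- If $r\in J_i$, the twin leads every target of value $0$ by at least $\gamma/2$.
- If $r\notin J_i$, a target of value $0$ leads every target of value $1$ by at least $\gamma/2$.

Since $Ne^{-\gamma/(2\tau)}=\frac14$, the output $o_{(r,i)}$ is within $\frac14$ of $\mathbb I[r\in J_i]$.

At all other positions, $o_{(r,i)}\in[0,1]$. Therefore, at every position,
$$t_{(r,i)}:=\operatorname{rnd}\bigl(o_{(r,i)}-\mathbb I[r>n\text{ or }r\text{ is not visible from }i]\bigr)=\mathbb I[r\in J_i].$$

**Step 3: Count.** Apply Theorem 4 to the values $t$, with $m=n$, $a_{(r,i)}=b_{(r,i)}=i$ and all weights $1/(2n)$. Every position in column $i$ obtains $h_i/(2n)$. Adding $t_{(r,i)}/2$ gives an address register for $h_i+nt_{(r,i)}\in[2n]$. This integer determines both $h_i$ and $t_{(r,i)}$. So for $\theta\in\{\frac13,\frac23\}$, Lemma 2 computes the logarithm of
$$w^\theta_{(r,i)}=\begin{cases}\theta/h_i&r\in J_i,\\(1-\theta)/(2n-h_i)&r\notin J_i.\end{cases}$$
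These weights are positive and sum to $1$ in each column.

**Step 4: Average.** The desired output $\mathbf y_i$ is the mean of the values at the marked positions of column $i$. Let $\mathbf y'_i$ be the mean at the unmarked positions. Theorem 4, with the addresses of Step 3 and weights $w^\theta$, returns $\theta\mathbf y_i+(1-\theta)\mathbf y'_i$. We combine the two results as
$$2\bigl(\tfrac23\mathbf y_i+\tfrac13\mathbf y'_i\bigr)-\bigl(\tfrac13\mathbf y_i+\tfrac23\mathbf y'_i\bigr)=\mathbf y_i.$$
Finally, add $\mathbf y_i$ to $\mathbf h_i$ and apply the FFN of $T$.

All attention layers outside Step 2 have scale $O(N^3)=O(n^6)$, and $\tau\le1$. This gives the bound on the PEs. ∎

## 7 Some Applications

**Transformers on strings.** Every AHAT over a finite alphabet has a gap and a score bound. By Theorem 9, its map from strings to sequences of real vectors is computed exactly by one padded softmax transformer, whatever its weights and position embeddings are. If the gap is $\Omega(1/n^k)$, then inverse temperature $O(n^k\log n)$ suffices, with a constant independent of the depth.

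**Looped transformers.** A looped transformer applies one block repeatedly (Giannou et al., 2023). Here, replacing hard attention by soft attention can fail at every fixed temperature. For example, a block that cyclically shifts a real register becomes multiplication by a positive stochastic matrix. Iterating that matrix sends every vector toward a constant vector.

Our simulations do not degrade in this way. A final FFN can clear each scratch coordinate $x$ by adding $\operatorname{ReLU}(-x)-\operatorname{ReLU}(x)$. The PE is never overwritten. The contents of the coordinates of $T$ at padding positions are irrelevant, because these coordinates are read only by exact lookups into row $1$. So, by induction, Theorems 6, 7 and 9 hold for any number of iterations, with the same parameters, PEs and temperature, provided their hypotheses hold in each iteration. For lookup layers with static addresses, that proviso is automatic.

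**Rounding.** Yang et al. (2024, Appendix A) show that a fixed FFN cannot round to $\Theta(\log n)$ bits. The proof of Theorem 8 extends this obstacle to whole transformers on real inputs. Replacing $G_\pi$ by the constant map with value $(\pi(1)/n,\dots,\pi(n)/n)$ shows that exactly rounding $n$ numbers to $n$ levels requires $NU\ge n\log_2n$. In contrast, moving real values between known addresses requires no ReLU units at all.

## 8 Conclusion

Soft attention can simulate hard attention exactly, because the leak of one head can be cancelled by a constant number of others. When addresses are known, a fixed unpadded network suffices. When a unique-hard head must find them from real scores, the cost is $\Theta(n\log n)$ ReLU evaluations.

These results concern real arithmetic, and they use explicit but specially designed PEs that depend on $n$. Three questions remain open. For average-hard attention, the number of positions needed lies between $\Omega(n\log n)$ and $2n^2$. Our lower bound uses a continuum of inputs, so it does not rule out unpadded simulation on strings alone. Finally, Theorem 4 uses unmasked attention, and we do not know whether a fixed, future-masked softmax transformer can copy a real number exactly from the previous position.

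## A Interpolation Bound

**Lemma 10.** *Let $N\ge2$, $R=3(N-1)$, and $\xi_r=1+r/R$ for $r\in[R]$. If $|\varepsilon_t|\le e^{-12N}$ for all integers $t$ with $|t|<N$, then there are reals $\lambda_1,\dots,\lambda_R$ with $|\lambda_r|\le8^{-N}/N$ such that $\varepsilon_t=\sum_r\lambda_r\xi_r^{\,t}$ for all such $t$.*

*Proof.* Note that $R\ge2N-1$. Define a linear functional $\Lambda$ on polynomials of degree less than $R$ by $\Lambda(x^k)=\varepsilon_{k-N+1}$ for $0\le k\le2N-2$, and $\Lambda(x^k)=0$ for larger $k$. Let
$$\ell_r(x)=\prod_{s\ne r}\frac{x-\xi_s}{\xi_r-\xi_s},\qquad\lambda_r=\Lambda(\ell_r)\,\xi_r^{N-1}.$$
For $|t|<N$, Lagrange interpolation gives $x^{t+N-1}=\sum_r\xi_r^{\,t+N-1}\ell_r(x)$. Applying $\Lambda$ yields $\varepsilon_t=\sum_r\lambda_r\xi_r^{\,t}$.

The absolute values of the coefficients of $\ell_r$ sum to at most
$$\prod_{s\ne r}\frac{1+\xi_s}{|\xi_r-\xi_s|}\le\frac{(3R)^{R-1}}{(r-1)!\,(R-r)!}=3^{R-1}\binom{R-1}{r-1}\frac{R^R}{R!}\le(6e)^R\le17^{3N}.$$
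Using $\xi_r^{N-1}\le2^N$ and $N\le2^N$, we conclude that
$$N\,8^N|\lambda_r|\le\bigl(32\cdot17^3\cdot e^{-12}\bigr)^N\le1,$$
because $32\cdot17^3=157216<e^{12}$. ∎
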